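\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathrm{K}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\MM}{\mathsf{MM}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lead}{Lead}
\DeclareMathOperator{\col}{col}
\newenvironment{smatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

\title{Fast Maintenance of the Rank Profile Matrix\\ under Low Rank and Single Entry Updates}
\author{Claude}
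\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank profile matrix of an $m\times n$ matrix $A$ over a field encodes the ranks of all its leading sub-matrices. Dumas, Pernet and Sultan compute it in Monte Carlo time $(r^\omega+m+n+|A|)^{1+o(1)}$, where $r$ is the rank and $|A|$ the number of nonzero entries. We extend this bound to a matrix that changes. Our first data structure returns the new rank profile matrix, after the addition of any matrix $\Delta$ of rank $d$, in time $\sO(|\Delta|+r^2d^{\omega-2})$, where $r$ bounds the ranks before and after the update. The static bound is the case of one update applied to the zero matrix. Our second structure is restricted to updates of a single entry. After an initialization in time $\sO(|A|+r^\omega)$, it takes worst-case time $\sO(r^{1.58})$ per update, although one entry can move every pivot. To our knowledge this is the first sub-quadratic bound for the problem. Both structures are Monte Carlo, and are correct with high probability over polynomially many adaptively chosen updates. The second one becomes deterministic if $r$ is replaced by $m+n$. Under the online matrix-vector conjecture, no bound $\sO(|\Delta|+r^{2-\varepsilon})$ valid over every field exists for the replacement of a column.
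\end{abstract}

\tableofcontents

\section{Introduction}

In exact linear algebra, Gaussian elimination is often run to learn where the linear dependencies of a matrix occur. This information is carried by the positions of the pivots. When the matrix is then slightly modified, one would like to find the new positions without eliminating again.

Let $A$ be an $m\times n$ matrix of rank $r$ over a field $\K$. Its \emph{row rank profile} is the set of rows that are not combinations of earlier rows, and its \emph{column rank profile} is defined likewise. A \emph{sub-permutation matrix} is a $0/1$ matrix with at most one $1$ in each row and each column. \citet{DPS17} showed that exactly one sub-permutation matrix $\RPM{A}$ satisfies
\[
\rank (\RPM{A})_{1..i,1..j}=\rank A_{1..i,1..j}\qquad\text{for all } i,j .
\]
This is the \emph{rank profile matrix} of $A$. We call the positions of its $r$ ones the \emph{pivots} of $A$, and represent $\RPM{A}$ by their list. The pivots lying in a leading sub-matrix give both rank profiles of that sub-matrix. They can be computed deterministically, together with a PLUQ decomposition, in $O(mnr^{\omega-2})$ operations \citep{DPS13,DPS17}. Building on \citet{CKL13} and \citet{SY14,SY15}, \citet[\S 7]{DPS17} obtained the Monte Carlo bound
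\begin{equation}\label{eq:static}
(r^\omega+m+n+|A|)^{1+o(1)} .
\end{equation}

\paragraph*{Rank profiles and dynamic linear algebra.}
When the leading principal minors stay nonzero, an LU decomposition can be updated in quadratic time after a rank one modification \citep{Ben65,GGMS74}. If only one entry changes, the determinant and the rank can be maintained in sub-quadratic time. One postpones the updates and applies them in groups by rectangular matrix multiplication \citep{San04,FF09,BNS19}. The work closest to ours is that of \citet{BKZ26}, whose update times depend on the rank in place of the dimensions, and who also maintain a basis. These structures do not give the ranks of the leading sub-matrices.

The pivots themselves are maintained in topological data analysis, where those of a boundary matrix form the persistence pairing. \citet{CEM06} update them in linear time when two consecutive simplices are exchanged, which gives quadratic time for moving a simplex to an arbitrary place. We know of no sub-quadratic bound for the rank profile matrix under the change of an arbitrary entry. One obstacle is that all pivots may move at once. Another is that the triangular factors, unlike the inverse, do not change by a matrix of low rank.

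\paragraph*{Contribution and comparison with the state of the art.}
We prove the following, over any field. Here $r\ge1$ bounds the ranks before and after an update, and need not be known. Update times are worst-case. The randomized structures are correct with high probability over polynomially many updates, which may depend on earlier outputs.
\begin{enumerate}
\item There is a Monte Carlo structure that maintains $\RPM{A}$ under arbitrary updates $A\leftarrow A+\Delta$ in time $\sO(|\Delta|+r^2d^{\omega-2})$, where $d=\rank\Delta$ (Theorem~\ref{thm:general}). For $A=0$ we have $d=r$ and recover~\eqref{eq:static}. In general, $|A|$ is replaced by the size of the change, and a factor $r^{\omega-2}$ by $d^{\omega-2}$.
\item There is a Monte Carlo structure, initialized in time $\sO(|A|+r^\omega)$, that maintains $\RPM{A}$ under single entry updates in time $\sO(r^{1.58})$ (Theorem~\ref{thm:entry}). With $m+n$ in place of $r$, it is deterministic (Corollary~\ref{cor:det}).
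\item The restriction to entries matters. Under the online matrix-vector conjecture, the term $r^2$ in the first bound is essentially optimal for $d=1$, over prime fields larger than the dimensions (Corollary~\ref{cor:omv}).
\end{enumerate}
Table~\ref{tab:compare} compares these bounds with earlier ones. For one matrix given from scratch, we do not lower the exponent $\omega$ in~\eqref{eq:static}. Our exponent for entry updates is also larger than the one known for the rank alone.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Output & Update & Time per update & Reference\\
\midrule
rank & one entry & $\sO(r^{1.405})$ & \citet{BKZ26}\\
rank & one column & $\sO(|\Delta|+r^{1.528})$ & \citet{BKZ26}\\
$\RPM{A}$ & any (recomputation) & $(r^\omega+m+n+|A|)^{1+o(1)}$ & \citet{DPS17}\\
\midrule
$\RPM{A}$ & any, of rank $d$ & $\sO(|\Delta|+r^2d^{\omega-2})$ & Theorem~\ref{thm:general}\\
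$\RPM{A}$ & one entry & $\sO(r^{1.58})$ & Theorem~\ref{thm:entry}\\
\bottomrule
\end{tabular}
\caption{Monte Carlo update times. Earlier exponents are those quoted by their authors.}
\label{tab:compare}
\end{table}

The algorithms rest on one observation. A perturbation of rank $d$ may move every pivot, but it changes the \emph{set} of pivot columns of the first $i$ rows by at most $d$ elements in each direction. The triangular matrices leading from the old elimination to the new one can therefore be applied by a sweep that carries $O(d)$ values per vector.

\paragraph*{Organization of the article.}
Section~\ref{sec:rpm} describes what we store and proves this stability property. Section~\ref{sec:perm} turns it into algorithms for the sum of a sub-permutation matrix and a matrix of low rank. Section~\ref{sec:general} treats updates of arbitrary rank, and Section~\ref{sec:entry} single entries. Section~\ref{sec:relations} gives the conditional lower bound and an application to persistence.

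\paragraph*{Notations.}
The sub-matrix of $A$ with rows $I$ and columns $J$ is $A_{I,J}$, and $*$ stands for all indices. Rows and columns of a sub-matrix keep their labels and their order. We write $\col(A)$ for the column space and $e_i$ for the unit vectors. The \emph{leading position} of a nonzero vector is the index of its first nonzero entry, and $\Lead(V)$ is the set of leading positions in a subspace $V$. Thus $|\Lead(V)|=\dim V$, and $V\subseteq V'$ implies $\Lead(V)\subseteq\Lead(V')$. The row rank profile of $A$ is $\Lead(\col(A))$. We let $C_i(A)$ be the set of leading positions in the span of the first $i$ rows. It is also the set of columns of the pivots in these rows.

Time counts operations in $\K$ and on integers of $O(\log(m+n))$ bits, and $\sO$ hides powers of $\log(m+n)$. Input matrices are lists of nonzero entries. We fix a feasible exponent $2<\omega<3$ of matrix multiplication. We write $\MM(d,s)\ge ds$ for the cost of multiplying a $d\times d$ matrix by a $d\times s$ matrix, so that $\MM(d,s)=O(sd^{\omega-1})$ for $s\ge d$.

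\section{The rank profile matrix under a perturbation}\label{sec:rpm}

\subsection{Reductions}

Call $A$ and $XAY$ \emph{equivalent} when $X$ is lower triangular, $Y$ is upper triangular, and both are invertible. Their leading sub-matrices have the same ranks, so equivalent matrices have the same pivots.

\begin{defn}
Let $R$ and $C$ be the row and column rank profiles of $A$. The \emph{core} of $A$ is the invertible matrix $B=A_{R,C}$. A \emph{reduction} of $A$ consists of its pivots and of three dense matrices: $B^{-1}$, a lower triangular $X$ and an upper triangular $Y$, such that $XBY=\Pi$, where $\Pi=(\RPM{A})_{R,C}$.
\end{defn}

A reduction has size $O(r^2)$, yet it determines an elimination of the whole matrix. For $v\in\K^m$ put
\begin{equation}\label{eq:phi}
\varphi(v)=v-A_{*,C}B^{-1}v_R,\qquad \widehat Xv=Xv_R+\varphi(v),
\end{equation}
where $Xv_R$ is extended by zeros outside $R$. Note that $\varphi(v)$ vanishes on $R$. Define $\widehat Y^T$ in the same way from $A^T$ and $Y^T$.

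\begin{lem}\label{lem:core}
\begin{enumerate}
\item[(i)] Every sub-matrix of $A$ that contains the core has the same pivots as $A$.
\item[(ii)] The matrices $\widehat X$ and $\widehat Y$ are invertible, respectively lower and upper triangular, and $\widehat XA\widehat Y=\RPM{A}$.
\end{enumerate}
\end{lem}

\begin{proof}
A row outside $R$ is a combination of earlier rows in $R$, and likewise for the columns. Each leading sub-matrix of $A$ therefore has the rank of its intersection with $B$, and so does any sub-matrix in between. This gives (i).

For $i\notin R$, the coefficients of this combination are $A_{i,C}B^{-1}$. They vanish at the indices larger than $i$, so $\widehat X$ is lower triangular with a nonzero diagonal. Moreover $\varphi$ is zero on $\col(A)$. The same holds on the other side. Hence $\widehat XA\widehat Y$ equals $XBY$ on $R\times C$ and is zero elsewhere.
\end{proof}

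Reductions exist by the next lemma, applied to the core. It is a case of the LEU decomposition \citep[\S 6.1]{DPS17}; we need this particular choice of factors.

\begin{lem}\label{lem:lu}
Let $M$ be invertible, with pivots $(i,\pi(i))$, and let $\Pi=\RPM{M}$. Then $M\Pi^T=LU$ with $L$ unit lower triangular and $U$ upper triangular. The matrices $X_M=L^{-1}$ and $Y_M=\Pi^TU^{-1}\Pi$ are respectively lower and upper triangular, and $X_MMY_M=\Pi$.
\end{lem}

\begin{proof}
Up to the order of its columns, the leading $i\times i$ block of $M\Pi^T$ is $M_{1..i,C_i(M)}$, which is invertible. So $L$ and $U$ exist. Row $i$ of $L^{-1}M=U\Pi$ is nonzero, lies in the span of the first $i$ rows of $M$, and vanishes on $C_{i-1}(M)$. Its leading position is thus $\pi(i)$. This row is row $\pi(i)$ of $\Pi^TU\Pi$, which is therefore upper triangular. The last identity follows by substitution.
\end{proof}

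\subsection{How far can the pivots move?}

\begin{exmp}\label{ex:move}
The matrix
$\begin{smatrix} a&1&0&0\\ 0&-1&1&0\\ 0&0&-1&1\end{smatrix}$
has rank profile matrix
$\begin{smatrix} 0&1&0&0\\ 0&0&1&0\\ 0&0&0&1\end{smatrix}$ if $a=0$, and
$\begin{smatrix} 1&0&0&0\\ 0&1&0&0\\ 0&0&1&0\end{smatrix}$ otherwise.
The same pattern, in any dimension, shows that one entry can move all $r$ pivots. Yet $C_i$ only goes from $\{2,\dots,i+1\}$ to $\{1,\dots,i\}$.
\end{exmp}

\begin{lem}\label{lem:stable}
If $\rank(A'-A)\le d$, then $|C_i(A')\setminus C_i(A)|\le d$ and $|C_i(A)\setminus C_i(A')|\le d$ for every $i$.
\end{lem}

\begin{proof}
Let $V$ be spanned by the first $i$ rows of $A$ and the rows of $A'-A$. Then $\Lead(V)$ contains $C_i(A)$ and $C_i(A')$, and has at most $|C_i(A)|+d$ elements. This gives the first inequality, and the second is symmetric.
\end{proof}

In particular, each of the two rank profiles gains at most $d$ indices and loses at most $d$.

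\section{Algorithms for a perturbed sub-permutation matrix}\label{sec:perm}

By Lemma~\ref{lem:core}, $A+\Delta$ is equivalent to $\RPM{A}+\widehat X\Delta\widehat Y$. In this section we therefore consider
\[
M=E+PQ^T,
\]
where $E$ is a sub-permutation matrix, $P$ and $Q$ have $d\ge1$ columns, and $N\ge d$ bounds both dimensions of $M$. The input is $(E,P,Q)$.

\subsection{Perturbations of rank one}

\begin{lem}\label{lem:rankone}
If $d=1$, the pivots of $M$ can be found in time $\sO(N)$.
\end{lem}

\begin{proof}
Write $M=E+pq^T$, and let $E'+p'q'^T$ be its leading $i\times j$ sub-matrix, of rank $\rho(i,j)$. Let $p''$ be the part of $p'$ on the zero rows of $E'$, and $q''$ the part of $q'$ on the zero columns of $E'$. Put $c=1+\sum p_kq_l$, the sum being over the ones $(k,l)$ of $E'$. In the first bordered matrix below, eliminating either the last entry or the ones of $E'$ gives
\[
\rho(i,j)+1=\rank\begin{bmatrix}E'&p'\\-q'^T&1\end{bmatrix}
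=\rank E'+\rank\begin{bmatrix}0&p''\\-q''^T&c\end{bmatrix}.
\]
The last rank is $2$ if $p''$ and $q''$ are both nonzero, $0$ if $p''$, $q''$ and $c$ all vanish, and $1$ otherwise.

Now $p''\neq0$ exactly when $p'$ has more nonzero entries than there are ones $(k,l)$ of $E'$ with $p_k\ne0$, and similarly for $q''$. So, apart from prefix counts on $p$ and $q$, we only need four sums of weights over the ones $(k,l)$ of $E$ with $k\le i$ and $l\le j$. A range tree, built in time $\sO(N)$, returns such a sum in time $\sO(1)$ \citep{Bent80}.

Finally, $\rho(i,j)-\rho(i-1,j)$ is $1$ if row $i$ has a pivot in a column at most $j$, and $0$ otherwise. One binary search per row finds all pivots.
\end{proof}

\subsection{Elimination by slabs}

Lemma~\ref{lem:stable} implies that, once the columns of an invertible $M$ are listed in pivot order, the blocks on either side of the diagonal have rank at most $2d$. The matrix is then quasiseparable in the sense of \citet{EG99}, and can be eliminated by a sweep of the usual kind for this class. We give the details, since we must also discover the pivot order on the way.

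\begin{lem}\label{lem:sweep}
\begin{enumerate}
\item[(i)] Suppose that $M$ is invertible and that its pivots are known. If $Z$ has $s$ columns and $Z'$ has $s$ rows, then $X_MZ$ and $Z'Y_M$ can be computed in time $\sO\bigl(\frac Nd(d^\omega+\MM(d,s))\bigr)$.
\item[(ii)] If $M$ is invertible, then in time $\sO(Nd^{\omega-1})$ we can write $M^{-1}=E^T+P'Q'^T$, where $P'$ and $Q'$ have $O(d)$ columns.
\item[(iii)] For any $M$, the pivots can be found in time $\sO(N^2d^{\omega-2})$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We eliminate the pivots $(i,\pi(i))$ by increasing $i$, applying the row operations to $Z$ and the column operations to $Z'$. After $i$ steps there remain the rows $k>i$ and the set $K_i$ of columns outside $C_i(M)$.

Let $I_i$ be the set of remaining rows in which $E$ has a one in an eliminated column. Let $J_i$ be the set of remaining columns in which $E$ has a one in an eliminated row. The ones that define $I_i$ lie in distinct columns of $C_i(M)\setminus C_i(E)$, and $J_i=C_i(E)\setminus C_i(M)$. By Lemma~\ref{lem:stable}, $|I_i|\le d$ and $|J_i|\le d$. The matrices
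\[
G_i=\bigl[\,P\mid (e_k)_{k\in I_i}\bigr]_{>i,*},\qquad
H_i=\bigl[\,Q\mid (e_l)_{l\in J_i}\bigr]_{K_i,*}
\]
thus have at most $2d$ columns. They are not written out. We keep the Schur complement and the remaining parts of $Z$ and $Z'$ in the form
\begin{equation}\label{eq:state}
S_i=M_{>i,K_i}-G_i\Theta H_i^T,\qquad Z_{>i,*}-G_i\Phi,\qquad Z'_{*,K_i}-\Psi H_i^T,
\end{equation}
and store only $\Theta$, $\Phi$ and $\Psi$, which are initially zero.

Let $T=\{i+1,\dots,i'\}$ be the next slab of $d$ rows (fewer at the end), and let $T'=(\pi(i+1),\dots,\pi(i'))$. An index of $I_i$ that survives this slab belongs to $I_{i'}$, and the same holds for $J_i$. Hence
\[
(G_i)_{>i',*}=G_{i'}\sigma,\qquad (H_i)_{K_{i'},*}=H_{i'}\tau
\]
for known $0/1$ matrices $\sigma$ and $\tau$. The ones of $E_{>i',T'}$ lie in rows of $I_{i'}$, and those of $E_{T,K_{i'}}$ lie in columns of $J_{i'}$. Hence $M_{>i',T'}=G_{i'}a_0$ and $M_{T,K_{i'}}=b_0H_{i'}^T$, where $a_0$ and $b_0$ are read from $E$, $Q_{T',*}$ and $P_{T,*}$. It follows that $(S_i)_{>i',T'}=G_{i'}a$ and $(S_i)_{T,K_{i'}}=bH_{i'}^T$, with
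\[
a=a_0-\sigma\Theta\,((H_i)_{T',*})^T,\qquad b=b_0-(G_i)_{T,*}\,\Theta\tau^T .
\]
From~\eqref{eq:state}, compute the block $D=(S_i)_{T,T'}$, the rows $z$ of the second matrix indexed by $T$, and the columns $z'$ of the third indexed by $T'$. The LU factors $L_T,U_T$ of $D$ are diagonal blocks of the factors in Lemma~\ref{lem:lu}. We output
\[
(X_MZ)_{T,*}=L_T^{-1}z,\qquad (Z'Y_M)_{*,T'}=z'U_T^{-1}.
\]
Eliminating $D$ gives~\eqref{eq:state} at $i'$, with
\[
\Theta\leftarrow\sigma\Theta\tau^T+aD^{-1}b,\qquad
\Phi\leftarrow\sigma\Phi+aD^{-1}z,\qquad
\Psi\leftarrow\Psi\tau^T+z'D^{-1}b .
\]
Each of the $O(N/d)$ slabs costs $\sO(d^\omega+\MM(d,s))$.

(ii) Since $M$ is invertible, adding at most $d$ ones to $E$ gives a permutation matrix $\bar E$. Then $M=\bar E+\bar P\bar Q^T$ with at most $2d$ columns in $\bar P$ and $\bar Q$, and the claim follows from Woodbury's formula
\[
M^{-1}=\bar E^T-\bar E^T\bar P\,(I+\bar Q^T\bar E^T\bar P)^{-1}\bar Q^T\bar E^T .
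\]

(iii) Suppose first that $M$ is invertible. The description of $S_i$ only uses the first $i$ pivots. Before treating the slab $T$, write out $(S_i)_{T,*}$. Extended by zeros, its first $h$ rows span a space of dimension $h$ that lies in the span of the first $i+h$ rows of $M$ and vanishes on $C_i(M)$. The leading positions of this space are therefore $C_{i+h}(M)\setminus C_i(M)$. So the pivots of the slab are those of $M$ in the rows $T$. Forming the slab and finding its pivots by dense elimination costs $\sO(Nd^{\omega-1})$, and there are $O(N/d)$ slabs.

In general, let $\bar E$ be a permutation matrix of order at most $2N$ with leading block $E$, and extend $P$ and $Q$ by zero rows. Then $M$ is a leading block of
\[
\begin{bmatrix}\bar E+PQ^T&P\\Q^T&I_d\end{bmatrix}
=\begin{bmatrix}\bar E&0\\0&0\end{bmatrix}+\begin{bmatrix}P\\I_d\end{bmatrix}\begin{bmatrix}Q\\I_d\end{bmatrix}^T .
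\]
This matrix is invertible, as the Schur complement of $I_d$ is $\bar E$. The first case applies to it.
\end{proof}

\section{Updates of arbitrary rank}\label{sec:general}

\subsection{Storjohann and Yang's oracle}

An update can bring into the rank profile a row that it does not touch. We must find this row without scanning the matrix. For this we use a dynamic form of the linear independence oracle of \citet{SY14}.

Draw once an element $\xi$ uniformly from a set $\Sigma$ whose size is a large enough power of $m+n$. If $\K$ is too small, take $\Sigma$ in an extension of degree $O(\log(m+n))$; this only affects logarithmic factors. A matrix $A$ is \emph{stored} as follows. Each nonzero column $j$ has a binary trie on the row indices of its nonzero entries, in which every node holds the sum of $\xi^iA_{i,j}$ over its subtree. Another trie indexes the columns. The rows are stored in the same way.

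Reading an entry, changing an entry, and computing $\sum_{i\le\theta}\xi^iA_{i,j}$ then take time $\sO(1)$. Changes are made by path copying \citep{DSST89}, so earlier versions of the matrix remain readable. Unit vectors count as stored columns.

Let $w$ be given by its coefficients on $s$ stored columns. An entry of $w$ can be computed in time $\sO(s)$, and so can $f(\theta)=\sum_{i\le\theta}\xi^iw_i$. The \emph{oracle} declares $w_{1..\theta}$ to be zero when $f(\theta)=0$. By binary search it finds the leading position of $w$, or reports that $w=0$, in time $\sO(s)$. For fixed $w$ and $\theta$, the test errs with probability at most $m/|\Sigma|$, since $f(\theta)$ has degree at most $m$ in $\xi$. Combinations of rows are treated symmetrically.

\begin{rem}\label{rem:adaptive}
Our algorithms use $\xi$ only through these tests. Consider the ideal execution in which every test is answered exactly. It does not depend on $\xi$, even when updates are chosen from earlier outputs. The real execution coincides with it unless one of the tests of the ideal execution errs. Over polynomially many updates there are polynomially many tests. By a union bound, a polynomial $|\Sigma|$ makes this probability smaller than any prescribed power of $1/(m+n)$. From now on we therefore treat the oracle as exact.
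\end{rem}

The next lemma plays the role of the relaxed algorithm of \citet{SY15}.

\begin{lem}\label{lem:lead}
Let $V$ consist of $s$ stored columns, and let $W\in\K^{s\times h}$ with $1\le h\le s$. Then $\Lead(\col(VW))$ can be computed in time $\sO(sh^{\omega-1})$.
\end{lem}

\begin{proof}
We compute $W'$ such that the columns of $VW'$ form a basis of $\col(VW)$ with distinct, known leading positions. For $h=1$, call the oracle. Otherwise split $W=[W_1\mid W_2]$ into halves. A recursive call on $W_1$ gives $W_1'$ and a set $I$ of positions. The matrix $D=V_{I,*}W_1'$ is invertible, being triangular with a nonzero diagonal once its columns are sorted. Replace $W_2$ by $W_2-W_1'D^{-1}V_{I,*}W_2$. This preserves the total span and makes $VW_2$ vanish on $I$. A recursive call on $W_2$ then gives positions outside $I$, and we concatenate the two results. The work outside the recursive calls is $\sO(sh^{\omega-1})$, and $\omega>2$ gives the bound.
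\end{proof}

\subsection{Carrying a reduction over}

Let $A$ and $A'$ have rank profiles $R,C$ and $R',C'$, and cores $B$ and $B'$. To compare matrices attached to $A$ and to $A'$, we extend them by zeros to the index sets $R\cup R'$ and $C\cup C'$. A matrix is \emph{thin} if it is given as a product $PQ^T$ where $P$ and $Q$ have $O(d)$ columns.

\begin{lem}\label{lem:carry}
Let $A$ and $A'$ be stored matrices with $\rank(A'-A)\le d$, where $d\ge1$, and put $N=\rank A+d$. Given a reduction of $A$, the pivots of $A'$, and $B'-B$ in thin form, a reduction of $A'$ can be computed in time $\sO\bigl(\frac Nd(d^\omega+\MM(d,N))\bigr)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:stable}, the symmetric differences $R\triangle R'$ and $C\triangle C'$ have at most $2d$ elements, and all matrices below have dimensions at most $N$. The stated time suffices to read a dense matrix. By cutting into blocks of width $d$, it also suffices to expand a thin matrix, or to multiply a thin matrix by a dense one with a thin result.

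Let $\widetilde X$, indexed by $R'$, be the direct sum of $X_{R\cap R',R\cap R'}$ and of the identity on $R'\setminus R$. It is lower triangular and invertible. The difference $\widetilde X-X$ is supported on the rows and columns in $R\triangle R'$, so it is thin. Define $\widetilde Y$ likewise, and put $M=\widetilde XB'\widetilde Y$. We do not expand $M$. Instead we obtain
\[
M-\Pi=(\widetilde X-X)B'\widetilde Y+X(B'-B)\widetilde Y+XB(\widetilde Y-Y)
\]
in thin form. On $R'\times C'$, the matrix $M$ is thus the sum of the sub-permutation matrix $E=\Pi_{R',C'}$ and a thin matrix. It is equivalent to $B'$, so it is invertible and has the pivots of $A'$. Lemma~\ref{lem:sweep}(i) yields the new triangular matrices $X'=X_M\widetilde X$ and $Y'=\widetilde YY_M$.

It remains to invert $B'$. The matrix $E-\Pi$ has $O(d)$ nonzero entries, so $M^{-1}-\Pi^T$ is thin by Lemma~\ref{lem:sweep}(ii). From $B'^{-1}=\widetilde YM^{-1}\widetilde X$ and $B^{-1}=Y\Pi^TX$ we get
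\[
B'^{-1}-B^{-1}=\widetilde Y(M^{-1}-\Pi^T)\widetilde X+(\widetilde Y-Y)\Pi^T\widetilde X+Y\Pi^T(\widetilde X-X).
\]
This is thin, and we expand it and add it to $B^{-1}$.
\end{proof}

\subsection{The update algorithm}

We use the following result of \citet{CKL13}: a Monte Carlo algorithm finds $d=\rank\Delta$ linearly independent columns of $\Delta$ in $\sO(|\Delta|+d^\omega)$ field operations. We apply it after discarding the zero rows and columns. Repeat it $O(\log(m+n))$ times with fresh random choices, and take the union of the answers of the most frequent size. With high probability, this gives $d$ and a set of $\sO(d)$ columns that span $\col(\Delta)$.

\begin{algorithm}[ht]
\caption{Update of arbitrary rank}\label{alg:general}
\begin{algorithmic}[1]
\Require a stored matrix $A$, a reduction of $A$, and $\Delta\ne0$
\Ensure the same data for $A'=A+\Delta$
\State Store $\Delta$ and $A'$. Find $d$ and a set $J$ of $\sO(d)$ columns spanning $\col(\Delta)$.\label{l:ckl}
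\State $R^*\leftarrow R\cup\Lead(\col(\varphi(\Delta_{*,J})))$. Compute $C^*$ likewise from the transposes.\label{l:lead}
\State Extend $B$ by zeros to $R^*\times C^*$, and factor $A'_{R^*,C^*}-B=PQ^T$.\label{l:factor}
\State Extend $X$ and $Y$ by the identity, and find the pivots of $\Pi+(XP)(Y^TQ)^T$.\label{l:piv}
\State Factor $B'-B$ and compute a reduction of $A'$ by Lemma~\ref{lem:carry}.\label{l:carry}
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:general}
Let $\K$ be a field and $c$ a constant. There is a Monte Carlo data structure for a matrix $A\in\K^{m\times n}$, initially zero, that outputs $\RPM{A}$ after each update $A\leftarrow A+\Delta$. An update of rank $d\ge1$ takes time
\[
\sO\bigl(|\Delta|+r^2d^{\omega-2}\bigr),
\]
where $r$ is the larger of the ranks of $A$ before and after it. Over any $(m+n)^c$ updates, possibly chosen from earlier outputs, all outputs are correct and all time bounds hold with probability at least $1-(m+n)^{-c}$.
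\end{thm}

\begin{proof}
We run Algorithm~\ref{alg:general}. By Remark~\ref{rem:adaptive} and a union bound, we may assume that the oracle and line~\ref{l:ckl} never err.

The space $V=\col(\varphi(\Delta_{*,J}))$ has dimension at most $d$, vanishes on $R$, and satisfies $\col(A)+V=\col(A)+\col(\Delta)$. The leading positions of this sum include the disjoint sets $R$ and $\Lead(V)$. By counting dimensions, they are exactly $R^*$. As the sum contains $\col(A')$, we have $R'\subseteq R^*$, and similarly $C'\subseteq C^*$. By Lemma~\ref{lem:core}(i), $A'$ has the pivots of $A'_{R^*,C^*}=B+PQ^T$. The matrix of line~\ref{l:piv} is equivalent to it, so its pivots are correct.

For the cost, note that $d\le2r$. Line~\ref{l:ckl} takes time $\sO(|\Delta|+d^\omega)$. In line~\ref{l:lead},
\[
\varphi(\Delta_{*,J})=\begin{bmatrix}\Delta_{*,J}&A_{*,C}\end{bmatrix}\begin{bmatrix}I\\-B^{-1}\Delta_{R,J}\end{bmatrix}.
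\]
The right factor costs $\sO(r^2d^{\omega-2})$, and Lemma~\ref{lem:lead} then costs $\sO(rd^{\omega-1})$. The matrices factored in lines~\ref{l:factor} and~\ref{l:carry} agree with a sub-matrix of $\Delta$ outside $O(d)$ rows and columns. They have dimensions $O(r)$ and rank $O(d)$, so dense elimination factors them in time $\sO(r^2d^{\omega-2})$. The products $XP$ and $Y^TQ$, Lemma~\ref{lem:sweep}(iii) and Lemma~\ref{lem:carry} fit in the same bound.
\end{proof}

\section{Improvement for single entry updates}\label{sec:entry}

Algorithm~\ref{alg:general} rewrites $r^2$ coefficients at each update. To go below this cost we keep an old reduction for some time, as \citet{San04} does with the inverse.

\subsection{Delaying the triangular factors}

A \emph{phase} starts from a stored matrix $A$ and a reduction of it, which stay fixed. It receives updates one at a time, producing $A_k=A+\sum_{l\le k}\delta_le_{i_l}e_{j_l}^T$. The new triangular factors are kept as a product with one term per update, in the manner of product-form Cholesky factorizations \citep{GS04}.

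\begin{lem}\label{lem:phase}
In a phase that starts from a matrix of rank $r$, the pivots of $A_k$ can be output in time $\sO(k(r+k))$ upon receiving the $k$-th update.
\end{lem}

\begin{proof}
We first reduce to a matrix with at most $r+k$ nonzero rows and columns, and then maintain the pivots of that matrix.

\emph{The rows outside the core.} We maintain a basis $z_1,\dots,z_g$ of the span of the vectors $\varphi(e_{i_l})$ seen so far, so that $g\le k$. The leading position of $z_s$ is denoted by $h_s$, and $z_s$ vanishes at $h_1,\dots,h_{s-1}$. The $h_s$ are thus distinct, and they lie outside $R$. Each $z_s$ is represented by its coefficients on the columns of $A_{*,C}$ and on the $e_{i_l}$. We also keep the invertible triangular matrix formed by the entries of the $z_s$ at $h_1,\dots,h_g$.

By~\eqref{eq:phi}, the coefficients of $\varphi(e_{i_k})$ are read from one column of $B^{-1}$ if $i_k\in R$. Otherwise $\varphi(e_{i_k})=e_{i_k}$. Evaluate this vector at $h_1,\dots,h_g$, and solve a triangular system for the scalars $c_s$ such that $\varphi(e_{i_k})-\sum_sc_sz_s$ vanishes at these positions. Call the oracle on this remainder. If it is nonzero, append it to the basis with coefficient $1$, and evaluate all basis vectors at its leading position. These steps cost $\sO(k(r+k))$ and give $\varphi(e_{i_k})=\sum_sc_sz_s$. Put
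\[
p_k=X(e_{i_k})_R+\sum_sc_se_{h_s},
\]
where the first term is a column of $X$ or zero. The same procedure on the other side, applied to $\delta_ke_{j_k}$, gives a vector $q_k$. These vectors are never modified afterwards.

Let $\Gamma$ be the identity matrix with column $h_s$ replaced by $z_s$ for every $s$. It is lower triangular and invertible, it fixes the vectors supported on $R$, and $\Gamma p_l=\widehat Xe_{i_l}$ for all $l\le k$. If $\Gamma'$ is its counterpart on the other side, Lemma~\ref{lem:core}(ii) gives
\[
\widehat XA_k\widehat Y=\Gamma M_k\Gamma'^T,\qquad\text{where}\quad M_k=\RPM{A}+\sum_{l\le k}p_lq_l^T .
\]
So $A_k$ is equivalent to $M_k$. Call \emph{active} the rows in $R\cup\{h_1,\dots,h_g\}$, and define active columns likewise. There are at most $r+k$ of each, and $M_k$ vanishes outside them.

\emph{The pivots of $M_k$.} Write $E_l=\RPM{M_l}$, so that $E_0=M_0$. We maintain implicit invertible matrices $X_l$ (lower triangular) and $Y_l$ (upper triangular) such that
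\begin{equation}\label{eq:product}
X_l\cdots X_1\,M_l\,Y_1\cdots Y_l=E_l .
\end{equation}
Each of them is the direct sum of a matrix on the indices active at time $l$ and of an identity. Each can be applied in time $\sO(r+l)$, on a column vector for $X_l$ and on a row vector for $Y_l$.

At time $k$, compute $p=X_{k-1}\cdots X_1p_k$ and $q^T=q_k^TY_1\cdots Y_{k-1}$ in time $\sO(k(r+k))$. By~\eqref{eq:product}, $M_k$ is equivalent to $F=E_{k-1}+pq^T$, which vanishes outside the active indices. Lemma~\ref{lem:rankone} gives its pivots, hence $E_k$, in time $\sO(r+k)$.

Let $F_0$ be the core of $F$. Take for $X_k$ and $Y_k$ the extensions~\eqref{eq:phi}, relative to $F$, of $X_{F_0}$ and $Y_{F_0}$. Then~\eqref{eq:product} holds for $k$ by Lemma~\ref{lem:core}(ii). The zero rows and columns of $F$ contribute an identity block. Applying $X_k$ to a vector takes one product by each of $X_{F_0}$, $F_0^{-1}$ and a sub-matrix of $F$. Since $F_0$ is a sub-permutation matrix plus a matrix of rank at most one, Lemma~\ref{lem:sweep}(i) and (ii), with $d=s=1$, bound this by $\sO(r+k)$. The same holds for $Y_k$.
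\end{proof}

\subsection{Choosing the length of a phase}

Fix a constant $1/2\le\beta<1$ such that
\begin{equation}\label{eq:beta}
\MM\bigl(t,\lceil t^{1/\beta}\rceil\bigr)=O(t^3).
\end{equation}
Let $\omega(\kappa)$ be the exponent of the product of a $t\times t$ matrix by a $t\times t^\kappa$ matrix. It is convex in $\kappa$ and unchanged when the three dimensions are permuted. \citet[Table~1]{ADV25} prove $\omega(1.5)\le2.794633$ and $\omega(2)\le3.250035$. Hence $\omega(1.725)<2.9996$, and $\beta=0.58$ satisfies~\eqref{eq:beta}.

\begin{thm}\label{thm:entry}
Let $\K$ be a field, $c$ a constant, and let $\beta$ be as in~\eqref{eq:beta}. There is a Monte Carlo data structure, initialized on $A\in\K^{m\times n}$ in time $\sO(|A|+r^\omega)$, that outputs $\RPM{A}$ after each change of one entry in worst-case time
\[
\sO\bigl(r^{1+\beta}\bigr),\qquad\text{in particular}\quad\sO\bigl(r^{1.58}\bigr).
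\]
Here $r=\max(1,\rank A)$ for the current matrix. Over any $(m+n)^c$ updates, possibly chosen from earlier outputs, all outputs are correct and all time bounds hold with probability at least $1-(m+n)^{-c}$.
\end{thm}

\begin{proof}
One call to Algorithm~\ref{alg:general} on the zero matrix gives the first reduction and starts the first phase. The probability of error is bounded as in Theorem~\ref{thm:general}.

We use global rebuilding \citep{Ove83}. Divide the updates into epochs. An epoch that begins with parameter $r$ has $2t$ updates, where $t=\lceil r^\beta\rceil$. An update changes the rank by at most one and $\beta<1$, so $r$ and $t$ vary by at most a constant factor over two consecutive epochs.

The first epoch is served by the first phase. Every later epoch is served by the phase that starts from the matrix $A^-$ held at the beginning of the previous epoch. Meanwhile we prepare a phase that starts from the matrix $A^+$ held at the beginning of the current one. Both versions are readable.

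During the first $t$ updates we compute a reduction of $A^+$ from that of $A^-$, by Lemma~\ref{lem:carry}. We take for $d=\Theta(t)$ the length of the previous epoch. The pivots of $A^+$ have already been output. The difference of the two cores is supported on $O(d)$ rows and columns, namely those that enter or leave a rank profile and the rows of the modified entries. Its thin form can thus be read off. As $r\le t^{1/\beta}$, condition~\eqref{eq:beta} bounds the cost by
\[
\sO\Bigl(\frac rt\bigl(t^\omega+\MM(t,r)\bigr)\Bigr)=\sO(rt^2).
\]
Spread evenly, this is $\sO(rt)$ per update.

During the last $t$ updates we feed the $2t$ updates of the epoch to the new phase, two at a time. It is then up to date when the next epoch begins.

A phase receives the updates of two epochs, that is $O(t)$ updates. By Lemma~\ref{lem:phase} each costs $\sO(rt)$. The total work per update is therefore $\sO(rt)=\sO(r^{1+\beta})$.
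\end{proof}

\begin{rem}
Splitting into square blocks shows that $\beta=1/(4-\omega)$ satisfies~\eqref{eq:beta}. According to recent preprints, every exponent larger than $9/4$ is feasible over $\mathbb{C}$ \citep{OAI26}, and over every field \citep[Theorem~1.2]{ABZ26}. This lowers $1.58$ to $1.572$. The bound $1.58$ does not depend on these preprints.
\end{rem}

\begin{cor}\label{cor:det}
Over any field, $\RPM{A}$ can be maintained deterministically under single entry updates in worst-case time $\sO((m+n)^{1+\beta})$, after an initialization in time $\sO((m+n)^\omega)$.
\end{cor}

\begin{proof}
Maintain the matrix $\begin{smatrix}A&I_m\\I_n&0\end{smatrix}$, whose rank profile matrix has $\RPM{A}$ as a leading block. This matrix is always invertible, so $\varphi=0$ and the oracle is not needed. The first reduction is obtained by dense elimination and Lemma~\ref{lem:lu}.
\end{proof}

\section{Relations with other dynamic problems}\label{sec:relations}

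\subsection{Online matrix-vector products}

The rank can be maintained in sub-quadratic time even when a whole column is replaced (Table~\ref{tab:compare}). The rank profile matrix reveals much more in this situation.

\begin{lem}\label{lem:support}
Let $T$ be invertible and lower triangular, and let $u$ be a vector. The pivot of $[\,u\mid T\,]$ in row $i$ lies in column $i+1$ if and only if $(T^{-1}u)_i=0$.
\end{lem}

\begin{proof}
The matrix is equivalent to $[\,p\mid I\,]$ with $p=T^{-1}u$. Its first $i$ rows have rank $i$ and vanish beyond column $i+1$. Their first $i$ columns have determinant $\pm p_i$. So column $i+1$ has a pivot in the first $i$ rows exactly when $p_i=0$. Such a pivot is in row $i$, since the earlier rows vanish in that column.
\end{proof}

The online matrix-vector (OMv) conjecture of \citet{HKNS15} states the following, in a form that they prove equivalent. For no $\varepsilon>0$ can a bounded-error algorithm preprocess a Boolean $s\times s$ matrix in polynomial time, and then multiply it by $s$ vectors, each revealed after the previous answer, in total time $O(s^{3-\varepsilon})$.

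\begin{cor}\label{cor:omv}
Assume the OMv conjecture and let $\varepsilon>0$. Over $\mathbb{F}_p$ with $m+n<p\le(m+n)^{O(1)}$, no data structure with polynomial initialization time maintains $\RPM{A}$, with high probability, under replacements of a column in time $\sO(|\Delta|+r^{2-\varepsilon})$ per update.
\end{cor}

\begin{proof}
For a Boolean $s\times s$ matrix $W$, let $T=\begin{smatrix}I&0\\-W&I\end{smatrix}$ and maintain $[\,u\mid T\,]$, which has rank $2s$. On receiving $v$, set $u=\begin{smatrix}v\\0\end{smatrix}$. Then $T^{-1}u=\begin{smatrix}v\\Wv\end{smatrix}$, and Lemma~\ref{lem:support} gives the support of $Wv$. Since $p>s$, this is the Boolean product. The $s$ products would take time $\sO(s^2+s^{3-\varepsilon})$.
\end{proof}

For single entries we have no matching lower bound. Example~\ref{ex:move} only shows that $\Omega(r)$ pivots may have to be rewritten.

\subsection{Persistence pairings}

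Consider a simplicial complex whose simplices carry distinct times in $\{1,\dots,n\}$, each simplex coming after its faces. Let $D$ be its $n\times n$ boundary matrix over $\K$, in which unused times give zero rows and columns. By the pairing lemma of \citet{CEM06}, $(i,j)$ is a persistence pair exactly when
\[
\rank D_{i..n,1..j}-\rank D_{i+1..n,1..j}-\rank D_{i..n,1..j-1}+\rank D_{i+1..n,1..j-1}=1 .
\]
The pairs are thus the pivots of $D$ with its rows reversed. Inserting or deleting a $q$-simplex that has no coface changes at most $q+1$ entries, all in one column. Theorem~\ref{thm:entry} therefore gives the following.

\begin{cor}
For complexes of bounded dimension, the persistence pairs over a field can be maintained under insertions and deletions of simplices without cofaces, at any times in $\{1,\dots,n\}$ compatible with the filtration, in time $(r+1)^{1.58}(\log n)^{O(1)}$ per operation. Here $r$ is the current number of pairs. The initialization cost and the Monte Carlo guarantee are those of Theorem~\ref{thm:entry}.
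\end{cor}

\end{document}
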